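# Exact convergence rates of Bayesian supervised tensor modeling with multiway shrinkage priors in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the worst-case in-sample risk of the posterior in low rank tensor regression with the multiway Dirichlet generalized double Pareto prior. We first prove a finite-sample oracle inequality that needs no bound on the tensor dimensions and no restriction on the hyperparameters. We then prove matching lower bounds for tensors of fixed rank whose margins are bounded in $\ell_q$, $1\le q\le 2$. However large the dimensions are, the posterior risk is at most of order $n^{-1/(q+2)}$, and this order is attained. Fitting the model with any fixed variance above the true one improves the rate to $n^{-2/(q+2)}$. This is the minimax rate in high dimensions, and it is reached without logarithmic factors and without knowledge of $q$, the radius or the rank. For $q=1$, the usual prior with Gaussian margins cannot attain it.

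*Keywords:* Minimax rate, Multiway shrinkage prior, Oracle inequality, Parafac decomposition, Posterior convergence rate

## 1. Introduction

Imaging and connectome studies record a large array for each of a modest number of subjects. To regress a scalar outcome on a $p_1\times\cdots\times p_D$ array, Zhou et al. [21] give the coefficient a rank-$R$ PARAFAC decomposition. This leaves $RP$ parameters, where $P=p_1+\cdots+p_D$. Even this number can exceed the sample size $n$, so Guhaniyogi et al. [13] shrink the margins of the decomposition with the multiway Dirichlet generalized double Pareto (M-DGDP) prior.

The available theory does not cover that situation. Consistency is proved in [13] when $\sum_j p_j\ln p_j=o(n)$. Guhaniyogi [12, Theorem 2] bounds the in-sample posterior risk by $1/n$, up to a logarithmic factor, under four assumptions:

- (i) the predictors have Euclidean norm at most one;
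- (ii) the true margins have bounded entries;
- (iii) the dimensions are bounded;
- (iv) a shape hyperparameter $a_\lambda$ exceeds $RP$.

Growing dimensions and growing margins are left open there.

The strongest comparable result known to us is that of Suzuki [18]. With Gaussian margins and a prior on the rank, he obtains the order $R_0P\ln(nP)/n$ for a true rank $R_0$, and asks whether the logarithm can be removed. Later work gives consistency results for compressed and Tucker models [8, 17]. The bounds in [12, 18] count parameters. They do not tend to zero when $P\ge n$, and they show no benefit from shrinkage.

This article makes two contributions. The first is an oracle inequality for the M-DGDP posterior that keeps only an averaged form of (i). It replaces the cost $P\ln(nP)$ of a component by $P\ln(1+k/P)$, where the effective dimension $k$ depends only on $n$ and the $\ell_q$ norm of that component. This cost never exceeds $k$, whatever the dimensions. The second contribution is the exact worst-case rate for fixed rank and hyperparameters. In very high dimensions, the risk of the ordinary posterior is of the order of the square root of the minimax risk. The posterior with an inflated variance is minimax, and it is computed by the same Gibbs sampler.

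Several ideas used here come from earlier work. Prior mass alone is known to control tempered posteriors [3, 6, 19], though not ordinary posteriors in general [5]. Translating the prior to bound its concentration follows [11], and rank adaptation through random scales appears for matrices in [2]. Lower bounds through sets of small prior mass follow [9]. In linear models, Laplace priors are known to suit $\ell_1$-type classes [1] and to exploit exact sparsity poorly [10].

## 2. Problem setting

### 2.1. Notations and definitions

Throughout, $D\ge2$ and $n\ge2$. We write $\|B\|_q$ for the entrywise $\ell_q$ norm of a tensor, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $|\cdot|$ for the Euclidean norm of a vector. A tensor of rank at most one is an outer product $T=u_1\circ\cdots\circ u_D$ of margins $u_j\in\mathbb R^{p_j}$, and $\|T\|_q=\prod_j\|u_j\|_q$. The rank of $B$ is the least number of such tensors that sum to $B$.

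### 2.2. Tensor regression

The responses follow

$$y_i=\langle X_i,B^0\rangle+\epsilon_i,\qquad \epsilon=(\epsilon_1,\ldots,\epsilon_n)^\top\sim\mathcal N(0,I_n).\tag{1}$$

The design $X=(X_1,\ldots,X_n)$ is deterministic and satisfies

$$\sum_{i=1}^n\|X_i\|_2^2\le n.\tag{2}$$

Condition (2) fixes the units in which the size of $B^0$ is measured. It covers, for example, connectivity matrices normalized to unit norm, and noisy observations of single cells. The empirical norm is given by $\|B\|_n^2=n^{-1}\sum_i\langle X_i,B\rangle^2$.

### 2.3. Prior and posterior distributions of $B$

The fitted coefficient is $B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$. After its element-specific variances are integrated out, the M-DGDP prior $\pi$ of [12, 13] is

$$\beta_j^{(r)}=s_{jr}\xi_{jr},\qquad s_{jr}=(\phi_r\tau)^{1/2}/\lambda_{jr}.$$

Here $\tau\sim\mathrm{Ga}(a_\tau,b_\tau)$, $\lambda_{jr}\sim\mathrm{Ga}(a_\lambda,b_\lambda)$ and $(\phi_1,\ldots,\phi_R)\sim\mathrm{Dir}(\alpha,\ldots,\alpha)$, with gamma laws given by shape and rate. The entries of the vectors $\xi_{jr}$ have the standard Laplace density $e^{-|x|}/2$. These entries, $\tau$, $\phi$ and the $\lambda_{jr}$ are independent.

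For $0<\eta\le1$, let

$$\Pi_\eta(dB\mid y)\propto\exp\Big\{-\frac\eta2\sum_{i=1}^n(y_i-\langle X_i,B\rangle)^2\Big\}\pi(dB).$$

Then $\Pi_1$ is the ordinary posterior studied in [12]. For $\eta<1$, the tempered posterior $\Pi_\eta$ results from fitting the model with variance $1/\eta$.

### 2.4. Convergence rate analysis

We use the same risk as [12],

$$\mathcal R_\eta=\mathrm E_{B^0}\int\|B-B^0\|_n^2\,\Pi_\eta(dB\mid y).$$

By Jensen's inequality, it also bounds the risk of the posterior mean of the fitted values. Prior concentration is measured by

$$\mathcal E=-\ln\int\exp(-n\|B-B^0\|_n^2/2)\,\pi(dB).$$

Given $q\in[1,2]$, $1\le K\le R$ and tensors $T_1,\ldots,T_K$ of rank at most one, put

$$k_r=\max\{1,(n\|T_r\|_q^2)^{q/(q+2)}\},\qquad \Lambda=\Lambda_0+\max_r\ln k_r,$$

where $\Lambda_0=\ln(2nR)+|\ln\alpha|+|\ln a_\tau|+|\ln b_\tau|+|\ln b_\lambda|$. Taking the infimum over all such choices, define

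$$H_n=\inf\Big\{n\Big\|B^0-\sum_{r=1}^KT_r\Big\|_n^2+\sum_{r=1}^KP\ln\Big(1+\frac{k_r}{P}\Big)+(K+R\alpha+a_\tau)\Lambda\Big\}.$$

Note that $H_n\ge\Lambda_0\ge1$.

**Lemma 1.** *Under (2), $\mathcal E\le CH_n$, where $C$ depends only on $D$ and $a_\lambda$.*

### 2.5. Analysis of the in-sample predictive accuracy

The first result allows any tensor $B^0$, of any rank. All proofs are in the Appendix.

**Theorem 2.** *Assume (1) and (2). There is a constant $C$, depending only on $D$ and $a_\lambda$, such that the following hold.*

*(a) The ordinary posterior satisfies*

$$\mathcal R_1\le\frac Cn\Big[H_n+\min\{RP,(nH_n)^{1/2}\}\Big].$$

*(b) If $a_\tau=R\alpha\le e^{-P}$, then $\mathcal R_1\le CH_n/n$.*

*(c) If $0<\eta<1$, then $\mathcal R_\eta\le CH_n/\{\eta(1-\eta)n\}$.*

To compare with earlier bounds, let $B^0=T_1+\cdots+T_{R_0}$ with $R_0\le R$. Take $a_\tau=R\alpha\in[e^{-P},1]$ and fix $b_\tau,b_\lambda$. With $k=\max_rk_r$,

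$$H_n=O\big[R_0\{P\ln(e+k/P)+\ln(nR)\}\big].$$

If the entries of the margins are bounded by $M$, then $q=2$ gives $k\le1+n^{1/2}M^DP^{D/2}$. Parts (b) and (c) therefore yield the rank-adaptive rate of [18] for the M-DGDP prior, with $P$, $R_0$ and $R$ free to grow and with only logarithmic dependence on $M$. The bound becomes $R_0P/n$ when $k$ and $\ln(nR)$ are $O(P)$.

The next result gives the exact order. For $L\ge1$, let $\mathcal B_q(L)$ consist of the sums $T_1+\cdots+T_{R_0}$ of tensors of rank at most one with $\sum_r\|T_r\|_q\le L$. Its effective dimension is

$$k=(nL^2)^{q/(q+2)}.$$

**Theorem 3.** *Fix $D\ge2$, $R\ge R_0\ge1$, $0<\eta<1$ and arbitrary positive hyperparameters. There is an $n_0$ with the following property. Let $n\ge n_0$, $q\in[1,2]$, $L\ge1$ and $p_1=p_2=p=\max_jp_j$, with $p\ge600R$ and $\min(p,k)\le n$. Then*

$$\sup_X\sup_{B^0\in\mathcal B_q(L)}\mathcal R_1\asymp\frac1n\min\Big\{p\ln\Big(e+\frac kp\Big),(nk)^{1/2}\Big\},\tag{3}$$

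$$\sup_X\sup_{B^0\in\mathcal B_q(L)}\mathcal R_\eta\asymp\frac pn\ln\Big(1+\frac kp\Big),\tag{4}$$

$$\sup_X\inf_{\hat B}\sup_{B^0\in\mathcal B_q(L)}\mathrm E_{B^0}\|\hat B-B^0\|_n^2\asymp\frac{\min(p,k)}n.\tag{5}$$

*Here $X$ ranges over designs satisfying (2) and $\hat B$ over all estimators. The implied constants do not depend on $n$, $q$, $L$ or the dimensions. The lower bounds hold with designs satisfying $\|X_i\|_1\le1$. For $q=1$, those in (3) and (4) hold at a tensor with a single nonzero cell.*

For $k\le n$, the theorem describes three regimes.

| Dimension | Ordinary posterior | Tempered posterior | Minimax |
|---|---|---|---|
| $p\le k$ | $p\ln(e+k/p)/n$ | $p\ln(e+k/p)/n$ | $p/n$ |
| $k\le p\le(nk)^{1/2}$ | $p/n$ | $k/n$ | $k/n$ |
| $p\ge(nk)^{1/2}$ | $(k/n)^{1/2}$ | $k/n$ | $k/n$ |

For $q=L=1$ and $p\ge n$, where earlier bounds do not give consistency, the two posteriors have rates $n^{-1/3}$ and $n^{-2/3}$.

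For fixed $p$ and $L$, (3) is of exact order $\ln(n)/n$, including under assumption (iv). Hence the factor $o\{\ln(n)^d\}$ in [12, Theorem 2] can hold uniformly over designs only for $d>1$.

The gain over Gaussian margins is a property of the prior itself, as the following result shows.

**Proposition 4.** *Fix $a>0$. Replace $\pi$ by any prior under which the cells $(i,1,\ldots,1)$ of $B$ are independent $\mathcal N(0,\varsigma^2)$ given a random scale $\varsigma$, where $\Pr(\varsigma\le n^{-1/2})\ge n^{-a}$. If $n$ is large and $p_1\ge n^{1/2}$, there are $B^0\in\mathcal B_1(1)$ and a design with $\|X_i\|_1\le1$ such that $\mathcal R_\eta\ge cn^{-1/2}$ for every $\eta\in(0,1]$. The constant $c>0$ is absolute.*

The prior of [18], with fixed hyperparameters, is of this form. To see this, condition on the rank and on the margins of modes $2,\ldots,D$, and note that rank one has prior probability bounded away from zero.

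## 3. Discussion

The M-DGDP posterior converges with no restriction on the tensor dimensions, and its worst-case rate is now known up to constants. The lower bounds identify two sources of loss. The entries of a margin share one scale, so the prior gains no more from exact sparsity than from an $\ell_1$ bound. The ordinary posterior can also select a large scale to fit a few observations, which adds noise to many others. Tempering removes the second loss.

Some questions remain. Theorem 3 holds $D$, $R$ and the hyperparameters fixed, so we do not claim that Theorem 2 is sharp in these quantities. The lower bounds in (3) and (4) concern the whole posterior at unfavorable designs. They do not decide whether the mean of the ordinary posterior is minimax.

## Appendix

Until the end of the proof of Theorem 2, $C$ denotes constants depending only on $D$ and $a_\lambda$. We regard $\pi$ as the law of the collection $\Theta$ of all scales and margins. We repeatedly use the following form of Jensen's inequality, valid for probability measures $\rho$ under which $f$ is integrable:

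$$-\ln\int e^{-f}d\pi\le\int f\,d\rho+\mathrm{KL}(\rho,\pi).\tag{6}$$

Equality holds for $d\rho\propto e^{-f}d\pi$.

**Lemma 5.** *Let $1\le K\le R$ and $s_1,\ldots,s_K>0$, and put $s_0=(2nR)^{-1/2}$. Let $\mathcal S$ be the event that, for all $j$, $s_{jr}\in[s_r/2,s_r]$ when $r\le K$ and $s_{jr}\le s_0$ when $r>K$. With $\Lambda'=\Lambda_0+\max_{1\le r\le K}|\ln s_r|$,*

$$-\ln\pi(\mathcal S)\le C(K+R\alpha+a_\tau)\Lambda'.$$

*Proof.* Let $G\sim\mathrm{Ga}(a,1)$ and $0<x\le1$. Since $1/2\le\Gamma(1+a)\le(1+a)^a$, integration of the density gives

$$e^{-x}\Big(\frac x{1+a}\Big)^a\le\Pr(G\le x)\le2x^a,\qquad \Pr\Big(\frac x2\le G\le x\Big)\ge\frac{\min(a,1)}{2e}\Big(\frac x{1+a}\Big)^a.\tag{7}$$

Write $\phi_r=G_r/\sum_lG_l$ with independent $G_r\sim\mathrm{Ga}(\alpha,1)$. Set

$$x_\tau=\min\Big\{1,\frac{b_\tau\min_{1\le r\le K}s_r^2}{4b_\lambda^2}\Big\},\quad x_\lambda=(4RD)^{-1/a_\lambda},\quad\delta=\min\Big\{\frac1R,\frac{b_\tau x_\lambda^2s_0^2}{2b_\lambda^2}\Big\}.$$

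Their logarithms are at most $C\Lambda'$ in absolute value. Consider the event that $b_\tau\tau\in[x_\tau/2,x_\tau]$, that $G_r\in[1/2,1]$ for $r\le K$, and that $G_r\le\delta$ for $r>K$. By (7), its probability is at least $\exp\{-C(K+R\alpha+a_\tau)\Lambda'\}$. Condition on values of $\tau$ and the $G_r$ in this event.

For $r\le K$, the requirement on $s_{jr}$ is $b_\lambda\lambda_{jr}\in[z_r/2,z_r]$, where $z_r=2b_\lambda(\phi_r\tau)^{1/2}/s_r$. Since $1/(2R)\le\phi_r\le1$, we have $e^{-C\Lambda'}\le z_r\le1$. Each of these $KD$ independent requirements thus has probability at least $e^{-C\Lambda'}$.

For $r>K$ we have $\phi_r\tau\le2\delta/b_\tau$, so it suffices that $b_\lambda\lambda_{jr}\ge x_\lambda$. By (7) and a union bound, all these inequalities hold together with probability at least $1/2$. □

*Proof of Lemma 1.* Fix $q$, $K$ and $T_1,\ldots,T_K$. Define $a_r>0$ by $na_r^{2D}=k_r^{1+2/q}$. Then $\|T_r\|_q\le a_r^D$, so $T_r=u_{1r}\circ\cdots\circ u_{Dr}$ with $\|u_{jr}\|_2\le\|u_{jr}\|_q\le a_r$. Put

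$$\omega_r=\frac P{P+k_r},\qquad t_r=a_r\omega_r^{1/2}k_r^{-1/q},\qquad s_r=\frac{t_r}{\omega_r^2},\qquad\psi_r=P\ln\Big(1+\frac{k_r}P\Big).$$

Then $t_r\le a_r$, $\omega_rk_r\le\psi_r$ and $|\ln s_r|\le C\Lambda$.

Define $\rho$ by drawing the scales from $\pi(\cdot\mid\mathcal S)$ and setting $\beta_j^{(r)}=u_{jr}+\omega_r^2s_{jr}\xi_{jr}$ for $r\le K$. The other margins keep their conditional prior.

For $0<t\le s$, the divergence of the Laplace law with center $u$ and scale $t$ from the centered one with scale $s$ is

$$\ln\frac st-1+\frac ts\Big(\frac{|u|}t+e^{-|u|/t}\Big)\le\ln\frac st+\frac ts\Big(\frac{|u|}t\Big)^q,$$

because $x+e^{-x}-1\le\min(x,x^2)\le x^q$. In our case $t/s=\omega_r^2$ and $t\in[t_r/2,t_r]$. Margin $(j,r)$ therefore contributes at most

$$2p_j\ln(1/\omega_r)+\omega_r^2(2a_r/t_r)^q\le2p_j\ln(1/\omega_r)+4\omega_rk_r.$$

It follows that $\mathrm{KL}(\rho,\pi)\le-\ln\pi(\mathcal S)+(2+4D)\sum_r\psi_r$.

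Given the scales, the components are independent under $\rho$. Component $r\le K$ has mean $T_r$. Its second moment matrix is the Kronecker product of the matrices $u_{jr}u_{jr}^\top+2\omega_r^4s_{jr}^2I$. On expanding this product, its covariance has operator norm at most

$$(a_r^2+2t_r^2)^D-a_r^{2D}\le3^Da_r^{2D-2}t_r^2=3^D\omega_rk_r/n.$$

Each other component is centered, with covariance at most $(nR)^{-1}I$. By (2),

$$n\int\|B-B^0\|_n^2\,d\rho\le n\Big\|B^0-\sum_rT_r\Big\|_n^2+3^D\sum_r\psi_r+1.$$

Now apply (6) and Lemma 5. □

Two further lemmas are needed for Theorem 2. Put

$$v=v(B)=(\langle X_i,B-B^0\rangle)_{i\le n},\qquad N=\int e^{\eta(v^\top\epsilon-|v|^2/2)}d\pi,\qquad\Delta=-\mathrm E\ln N.$$

Let $\bar{\mathrm P}$ and $\bar{\mathrm E}$ refer to the joint law of $\epsilon$ and a draw $\Theta$ from $\Pi_\eta$. Write $V=\bar{\mathrm E}|v|^2=n\mathcal R_\eta$ and $W=\epsilon-\eta v$.

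**Lemma 6.** *For any prior and any $0<\eta\le1$, we have $0\le\Delta\le\mathcal E$ and $V<\infty$. If $g(\Theta,W)$ is nonnegative or integrable, then*

$$\bar{\mathrm E}g(\Theta,W)+\frac{\eta(1-\eta)}2V\le\Delta+\ln\int\mathrm Ee^{g(\Theta,\epsilon)}\pi(d\Theta).\tag{8}$$

*In particular, for an event $F$ determined by $\Theta$ and an orthogonal projection $Q=Q(\Theta)$ of rank at most $d$,*

$$\bar{\mathrm P}(F)\le\frac{\Delta+1}{\ln\{1/\pi(F)\}},\qquad\bar{\mathrm E}|QW|^2\le4\Delta+2d.\tag{9}$$

*Proof.* Since $\mathrm EN\le1$, we have $\Delta\ge0$. Apply (6) with $f=\eta(|v|^2/2-v^\top\epsilon)$ and $d\rho\propto e^{-|v|^2/2}d\pi$. This shows that $\ln N$ is integrable and that $\Delta\le\mathcal E$.

The posterior mean of $e^f$ is $1/N$, so the posterior mean of $f$ is at most $-\ln N$. Since $f\ge\eta(|v|^2/4-|\epsilon|^2)$, it follows that $V<\infty$.

A Gaussian translation gives

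$$\bar{\mathrm E}\big[Ne^{g(\Theta,W)+\eta(1-\eta)|v|^2/2}\big]=\int\mathrm E\big[e^{\eta v^\top\epsilon-\eta^2|v|^2/2}e^{g(\Theta,\epsilon-\eta v)}\big]d\pi=\int\mathrm Ee^{g(\Theta,\epsilon)}d\pi.$$

Jensen's inequality yields (8). For (9), take $g=\mathbf 1_F\ln\{1/\pi(F)\}$ and $g=|QW|^2/4$. The last integral is then at most $2$ and $2^{d/2}$, respectively. □

Algebraic bounds on the entropy of low rank tensors appear in [20]. The next lemma obtains the form needed here from the VC dimension.

**Lemma 7.** *Let $M_m$ be the supremum of $|v(B)^\top\epsilon|/|v(B)|$ over tensors $B$ of rank at most $m$, with $0/0=0$. Then*

$$\mathrm E\sup_{m\ge1}(M_m^2-CmP)_+\le C.$$

*Proof.* We use two standard facts.

- A family $\{z:f(a,z)>0\}$ indexed by $a\in\mathbb R^l$, with $f$ polynomial of degree at most $D$ in $a$, has VC dimension at most $2l\log_2(12D)$ [4, Theorem 8.3].
- Under any probability measure, a family of VC dimension $d$ contains at most $e(d+1)(2e/\delta)^d$ sets whose pairwise symmetric differences have measure at least $\delta\in(0,1]$ [14].

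By the first fact, the half-spaces $\{z:v(B)^\top z>0\}$ with $B$ of rank at most $m$ have VC dimension at most $CmP$. Two half-spaces with unit normals $u,u'$ differ on a set of standard Gaussian measure at least $|u-u'|/4$. By the second fact, the normals have Euclidean $\delta$-entropy at most $CmP\ln(C/\delta)$ for $\delta\le2$.

Dudley's entropy bound and Gaussian concentration [7] now give $\mathrm EM_m\le C(mP)^{1/2}$ and $\Pr(Y_m>t)\le e^{-t^2/2}$, where $Y_m=(M_m-\mathrm EM_m)_+$. Finally,

$$M_m^2\le2(\mathrm EM_m)^2+2m+2(Y_m^2-m)_+,$$

and $\mathrm E(Y_m^2-m)_+\le2e^{-m/2}$ is summable in $m$. □

*Proof of Theorem 2.* Lemmas 1 and 6 give $\Delta\le CH_n$. Part (c) is (8) with $g=0$. From now on $\eta=1$.

*a) A bound free of the dimensions.* Since $\epsilon=W+v$,

$$V=n-\bar{\mathrm E}|W|^2-2\bar{\mathrm E}v^\top W.$$

Take $g=t(n-|W|^2)$ in (8), with $t>0$. The logarithm on the right equals $tn-(n/2)\ln(1+2t)\le nt^2$. Optimizing in $t$ gives $n-\bar{\mathrm E}|W|^2\le2(n\Delta)^{1/2}$.

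Next take $g=-v^\top W/2-|v|^2/8$, for which the logarithm vanishes. This gives $-2\bar{\mathrm E}v^\top W\le4\Delta+V/2$. Hence

$$V\le8\Delta+4(n\Delta)^{1/2}.\tag{10}$$

*b) A bound through the active components.* Call component $r$ active if $n^{1/2}\|\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}\|_n>1/R$. Let $J$ be the number of active components and $B'$ their sum, so that $|v-v(B')|\le1$. Put $u=v(B')/|v(B')|$, with $u=0$ if $v(B')=0$. Then

$$|v|\le2+u^\top v\le2+M_{\max(J,1)}+|u^\top W|.$$

Lemma 7 and (9) give

$$V\le C(\Delta+P+P\,\bar{\mathrm E}J).\tag{11}$$

Since $J\le R$, (10) and (11) prove part (a).

*c) Bounding $J$.* If $a_\tau=R\alpha$, the variables $G_r=b_\tau\phi_r\tau$ are independent $\mathrm{Ga}(\alpha,1)$. The components are then independent and identically distributed under $\pi$. Let $\pi_1$ be the probability that the first one is active, and put $Y=2(nR^2)^{1/D}b_\tau^{-1}\prod_j\lambda_{j1}^{-2/D}$. Markov's inequality given the scales, together with (2), yields

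$$\pi_1\le\mathrm E\min\{1,(YG_1)^D\}\le2\mathrm E(1-e^{-YG_1})\le2\alpha\mathrm E\ln(1+Y)\le C\alpha\Lambda_0.$$

With $g=PJ$ in (8) and $R\alpha\le e^{-P}$, we obtain

$$P\,\bar{\mathrm E}J\le\Delta+R\pi_1e^P\le CH_n.$$

Also $P\le|\ln a_\tau|\le H_n$. Thus (11) proves part (b). □

We turn to the lower bounds. Let $e_{il}$ be the indicator tensor of the cell $(i,l,1,\ldots,1)$, and let $b_{il}=\langle e_{il},B\rangle$. Under $\pi$,

$$b_{il}=\sum_{r=1}^R\theta_r\zeta_{ir}\chi_{lr},\qquad\theta_r=s_{1r}s_{2r}\prod_{j\ge3}\beta^{(r)}_{j1}.$$

The $\zeta_{ir}$ and $\chi_{lr}$ are independent standard Laplace variables, independent of $\theta$. The law of $\theta$ does not depend on $n$ or the dimensions. Write $\sigma=\max_r|\theta_r|$ and, for $2m\le p$,

$$\mu=\frac1m\sum_{i=1}^mb_{i1},\qquad\nu=\Big(\frac1m\sum_{i=m+1}^{2m}b_{i1}^2\Big)^{1/2}.$$

**Lemma 8.** *There is $z_0=z_0(R)$ such that $\pi(|\mu|\ge z\delta,\ \nu\le\delta)\le z^{-m/8}$ for all $\delta>0$ and $z\ge z_0$.*

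*Proof.* Condition on $\theta$ and $\chi$, and put $d=\max_r|\theta_r\chi_{1r}|$. The $b_{i1}$ are then independent, with densities at most $1/(2d)$.

Suppose $d\ge z^{1/2}\delta$. The event $\nu\le\delta$ forces at least half of its $m$ cells into $[-2\delta,2\delta]$. This has probability at most $2^m(2z^{-1/2})^{m/2}=(64/z)^{m/4}$.

Suppose $d<z^{1/2}\delta$. Then $|\mu|\ge z\delta$ forces $\sum_{i\le m}\sum_r|\zeta_{ir}|\ge mz^{1/2}$. Since $\mathrm Ee^{|\zeta_{ir}|/2}=2$, this has probability at most $2^{mR}\exp(-mz^{1/2}/2)$.

Both bounds are at most $z^{-m/8}$ for large $z$. □

*Proof of Theorem 3.* Constants $c,C$ may now depend on the quantities fixed in the theorem. Note that $k\ge n^{1/3}$. In each design below, unspecified predictors are zero.

*a) Upper bounds.* We have $\Lambda\le C\ln(1+k)\le Cp\ln(1+k/p)$, so $H_n\le Cp\ln(1+k/p)$ on $\mathcal B_q(L)$. Moreover,

$$p\ln(1+k/p)\le\min\{k,(pk)^{1/2}\}\le(nk)^{1/2}.$$

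Theorem 2 now gives the upper bounds in (3) and (4). The mean of the fitted values under $\Pi_\eta$ gives the bound $Ck/n$ in (5).

For the bound $Cp/n$, let $\hat B$ minimize the residual sum of squares, to within one, over tensors of rank at most $R_0$. Then $|v(\hat B)|^2\le2|v(\hat B)|M_{R_0}+1$, and Lemma 7 applies.

*b) The minimax lower bound.* Let $m=\lfloor\min(p,k)\rfloor$. Use each of $e_{11},\ldots,e_{m1}$ as a predictor $\lfloor n/m\rfloor$ times. Let these cells of $B^0$ be independent and uniform on $\{0,(m/n)^{1/2}\}$, with all other cells zero. Every such tensor has rank at most one and $\ell_q$ norm at most $L$. Estimation splits into $m$ Gaussian two-point problems with separation between $2^{-1/2}$ and $1$. The Bayes risk is therefore at least $cm/n$, which proves (5).

*c) A lower bound for every $\eta\in(0,1]$.* For an integer $m\le\min(p,n)/3$, put

$$h=Lm^{-1/q},\qquad B^0=h\sum_{i\le m}e_{i1},\qquad S=\frac1m\sum_{i\le m}e_{i1},\qquad x=\frac{nh^2}m=\Big(\frac km\Big)^{1+2/q}.\tag{12}$$

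Then $B^0\in\mathcal B_q(L)$. The *guard observations* consist of $\lfloor n/(3m)\rfloor$ copies of each predictor $e_{i1}$, $m<i\le2m$. They contribute at least $n\nu^2/6$ to $|v|^2$.

Take $m=\lfloor\min(p,k/C_0)/3\rfloor$, with $C_0\ge1$ large enough that $x^{1/4}\ge z_0$. Put $A=m\ln(x)/64$. The design consists of the guard observations and $\lfloor n/3\rfloor$ copies of $wS$, where $w>0$ satisfies $\lfloor n/3\rfloor w^2h^2=A$. We have $w\le1$, because $\lfloor n/3\rfloor h^2\ge mx/6$. Thus

$$|v|^2\ge A(\mu/h-1)^2+n\nu^2/6.$$

On $F=\{|v|^2\le A/4\}$ we have $\mu\ge h/2$. Using $\ln x\le x^{1/2}$, we also have $\nu\le(h/2)x^{-1/4}$. Lemma 8 gives $\pi(F)\le x^{-m/32}$.

To bound $\Delta$, let $\rho$ be $\pi$ conditioned on $\sigma\le1$ and $\max_r|\chi_{1r}|\le n^{-1/2}$. This event has probability at least $cn^{-R/2}$. Under $\rho$ the $b_{i1}$ are centered and uncorrelated, with variances at most $2R/n$. Hence $\int|v|^2d\rho\le A+2R$, and (6) gives

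$$\Delta\le\mathcal E\le A/2+(R/2)\ln n+C.$$

By (9),

$$\bar{\mathrm P}(F)\le\frac14+\frac{16R\ln n+C}{m\ln x}.$$

For large $n$ we have $200R\le m\le k/3$. The function $m\ln(k/m)$ increases on this range, so

$$m\ln x\ge400R\ln\{k/(200R)\}\ge100R\ln n.$$

Hence $\bar{\mathrm P}(F)\le1/2$ for large $n$, and $V\ge A/8\ge cp\ln(1+k/p)$. This proves (4). It also proves (3) when $p\le k$.

*d) A design for $\eta=1$ and $p>k$.* In this case $k\le n$. The idea is to offer a cheaper way of fitting the signal, through one side cell. Using that cell requires a large scale, which then adds noise to many other cells.

Use (12) with $m=\lfloor k/C_1\rfloor$, where $C_1\ge4$ is chosen in step f). For large $n$, $C_1^2\le x\le(2C_1)^3$. Put

$$\ell=\Big\lfloor\min\Big\{\frac p{4m},\Big(\frac n{3m}\Big)^{1/2}\Big\}\Big\rfloor\ge1,\qquad\sigma_*=(100\ell)^{-1/2},\qquad t=m^2\sigma_*,\qquad\gamma=\frac ht.$$

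Since $m\ell\le n$, we have $\gamma\le10x^{1/2}/m^2\le1$ for large $n$. Write $b_*=b_{2m+1,2}$. The design has three parts:

- $\lfloor n/3\rfloor$ copies of $(S+\gamma e_{2m+1,2})/2$;
- the guard observations;
- one copy of $e_{il}$ for each cell in $m$ blocks of size $\ell\times\ell$.

The blocks have disjoint row sets in $\{2m+2,\ldots,p\}$ and disjoint column sets in $\{3,\ldots,p\}$. They fit because $4m\ell\le p$ and $m\ell^2\le n/3$. The tensor $B^0$ vanishes on them.

*e) Bounding $\Delta$ for this design.* Let $\mathcal C$ be the event that

$$4^{-D}\sigma_*\le|\theta_1|\le\sigma_*,\qquad|\theta_r|\le(nR)^{-1/2}\quad(r\ge2).$$

Apply Lemma 5 with $K=1$ and $s_1=\sigma_*^{1/D}$. Require also that the first entry of each $\xi_{jr}$, $j\ge3$, have absolute value in $[1/2,1]$. This gives $\pi(\mathcal C)\ge n^{-C}$.

Let $N_\theta$ be the integral defining $N$, taken conditionally on $\theta$. By (6),

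$$\Delta\le C\ln n+\sup_{\theta\in\mathcal C}(-\mathrm E\ln N_\theta).$$

Fix $\theta\in\mathcal C$. Components $r\ge2$ add to $v$ an independent centered vector whose mean squared norm is at most $4n\sum_{r\ge2}\theta_r^2\le4$. Jensen's inequality in these components gives

$$N_\theta\ge e^{-2}N_0N_1\cdots N_m.$$

Here $N_0$ is the integrated likelihood ratio for the first two parts of the design, and $N_1,\ldots,N_m$ are those for the blocks. All are computed with component one alone. The product form holds because these groups use disjoint rows and columns.

For $N_0$, restrict each of the variables $\chi_{11}$, $\zeta_{2m+1,1}-m$ and $\chi_{21}-m\sigma_*/\theta_1$ to $[0,n^{-2}]$. This event has probability at least $cn^{-6}\exp\{-(1+4^D)m\}$. Given the event, $|b_*-t|\le C/n$ and the $b_{i1}$ have second moments at most $2n^{-4}$. Since $\gamma t=h$, the corresponding part of $|v|^2$ has mean at most $C$. By (6),

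$$-\mathrm E\ln N_0\le(1+4^D)m+C\ln n.$$

For a block we use a second moment argument of the kind used for spiked matrices [16]. Let $Z$ be its noise matrix and $\zeta,\chi\in\mathbb R^\ell$ its Laplace vectors. Then

$$N_a=\mathrm E_{\zeta,\chi}\exp\big(\theta_1\zeta^\top Z\chi-\theta_1^2|\zeta|^2|\chi|^2/2\big).$$

Let $\tilde N$ be the same expectation conditioned on $\sum_i\zeta_i^4\le48\ell$ and $\sum_i\chi_i^4\le48\ell$. The standard Laplace law has fourth moment 24, so $N_a\ge\tilde N/4$ by Markov's inequality.

Take independent copies $\zeta',\chi'$ under the conditioned law, and put $U=\zeta^\top\zeta'$ and $U'=\chi^\top\chi'$. The signs of the entries are still independent and uniform, and $\sum_i(\zeta_i\zeta_i')^2\le48\ell$. Hence $\mathrm Ee^{zU}\le e^{24\ell z^2}$ for all real $z$, and likewise for $U'$. Therefore

$$\mathrm E\tilde N^2=\mathrm Ee^{\theta_1^2UU'}\le\mathrm Ee^{24\ell\theta_1^4U^2}\le\{1-(48\ell\theta_1^2)^2\}^{-1/2}<1.15.$$

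Since $\mathrm E\tilde N=1$, Chebyshev's inequality shows that the median of $\tilde N$ is at least $1/4$. The function $\ln\tilde N$ is convex in $Z$, and the mean of a finite convex function of a Gaussian vector is at least its median [15]. Thus $-\mathrm E\ln N_a\le\ln16<3$.

Combining these estimates gives, for large $n$,

$$\Delta+1\le C_2m,\qquad C_2=5+4^D.\tag{13}$$

Note that $C_2$ does not depend on $C_1$.

*f) The posterior noise on the blocks.* We define four events, each with $\bar{\mathrm P}$-probability at most $1/8$. By (9) and (13), prior probability at most $e^{-8C_2m}$ is enough for this.

Let $Q$ project onto the span of the indicator vectors of the $m+1$ groups of repeated predictors in the first two parts of the design. Since $Qv=Q\epsilon-QW$, (9) gives

$$\bar{\mathrm E}|Qv|^2\le8\Delta+6(m+1)\le(8C_2+12)m.$$

Put $C_3=8(8C_2+12)$ and $F_1=\{|Qv|^2>C_3m\}$, so that $\bar{\mathrm P}(F_1)\le1/8$. We have

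$$|Qv|^2\ge n(\mu+\gamma b_*-h)^2/24+n\nu^2/6.$$

Outside $F_1$, both $|\mu+\gamma b_*-h|$ and $\nu$ are therefore at most $\delta=h(24C_3/x)^{1/2}$.

Let $F_2=\{|\mu|\ge h/4,\ \nu\le\delta\}$. Since $x\ge C_1^2$, Lemma 8 lets us fix $C_1=C_1(D,R)$ so that $\delta\le h/4$ and $\pi(F_2)\le e^{-8C_2m}$. Outside $F_1\cup F_2$ we have $\gamma b_*\ge h/2$, that is, $b_*\ge t/2$.

Let $F_3=\{b_*\ge t/2,\ \sigma\le\kappa\sigma_*\}$. On this event, $|\zeta_{2m+1,r}\chi_{2r}|\ge m^2/(2R\kappa)$ for some $r$. For a small constant $\kappa>0$,

$$\pi(F_3)\le2R\exp\{-m/(2R\kappa)^{1/2}\}\le e^{-8C_2m}.$$

Outside $F_1\cup F_2\cup F_3$ we thus have $\sigma>\kappa\sigma_*$.

Finally, call a block small if at least half of its cells satisfy $|b_{il}|\le u\sigma$. Let $F_4$ be the event that at least half of the blocks are small. Given $\theta$, choose $r$ with $|\theta_r|=\sigma$ and integrate first over $\zeta_{ir}$. This gives

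$$\pi(|b_{il}|\le u\sigma\mid\theta)\le\mathrm E\min(1,u/|\chi_{lr}|)\le\Gamma(1/2)u^{1/2}\le2u^{1/2}.$$

A block is therefore small with conditional probability at most $4u^{1/2}$. The blocks are independent given $\theta$, so $\pi(F_4)\le(16u^{1/2})^{m/2}\le e^{-8C_2m}$ for a small constant $u>0$.

With $\bar{\mathrm P}$-probability at least $1/2$, none of the four events occurs. In that case

$$|v|^2\ge\frac m2\cdot\frac{\ell^2}2\,u^2\kappa^2\sigma_*^2=\frac{u^2\kappa^2}{400}\,m\ell\ge c\min\{p,(nk)^{1/2}\}.$$

This proves (3) for $p>k$.

All the designs above satisfy $\|X_i\|_1\le1$. Those in c) and d) involve the cells $(i,1,\ldots,1)$, $i\le m$, only through their average. For $q=1$, replacing $B^0$ by $Le_{11}$ therefore changes neither the law of the data nor the risk. □

*Proof of Proposition 4.* Let $z=8e^4$, $m=\lfloor n^{1/2}/(5z)\rfloor$ and $B^0=e_{11}$. Use the guard observations and $\lfloor n/3\rfloor$ copies of $we_{11}$, where $\lfloor n/3\rfloor w^2=m$. On $F=\{|v|^2\le m/4\}$ we have $b_{11}\ge1/2$ and $\nu\le\delta=\{3m/(2n)\}^{1/2}$.

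Given $\varsigma\ge z\delta$, the argument of Lemma 8 bounds the probability of $\nu\le\delta$ by $(8/z)^{m/2}=e^{-2m}$. Given $\varsigma<z\delta$, the probability of $b_{11}\ge1/2$ is at most $\exp\{-n/(12z^2m)\}\le e^{-2m}$. Thus $F$ has prior probability at most $e^{-2m}$.

Conditioning the prior on $\varsigma\le n^{-1/2}$ in (6) gives $\Delta\le\mathcal E\le(m+1)/2+a\ln n$. By (9), $\bar{\mathrm P}(F)\le1/2$ for large $n$. Hence $n\mathcal R_\eta\ge m/8$. □
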